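# Learning with the Adeles: How Many Primes Does It Take?

Claude

*Autonomous unpublished manuscript*

## Abstract

An adelic linear classifier multiplies the absolute values of affine functions, one over $\mathbb R$ and one over $\mathbb Q_p$ for each prime $p$ in a chosen set, and compares the product with 1. Martins (2025) proposed this model as an extension of $p$-adic classification and suggested adding primes until the data are fitted.

How many primes does that take? We study fixed shapes sampled on the integer grid $\{1,\dots,N\}^d$, allowing arbitrary primes and weights of unlimited precision. With $o(N/\log N)$ primes, the model separates essentially the same shapes as its real factor alone. At $\Theta(N/\log N)$ primes, the product formula simulates one more real affine function, which solves XOR with the optimal order of primes. We prove a converse: no further shapes become separable below order $N/(\log N)^{3/4}$. Finally, $O(N)$ primes suffice for every shape, and a disk inside a ring requires that many.

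## 1 Introduction

The absolute values of $\mathbb Q$ are tied together by the product formula
$$\prod_{p\le\infty}|x|_p=1\qquad(x\in\mathbb Q\setminus\{0\}),$$
which Artin and Whaples (1945) took as an axiom for global fields. No single prime knows how large an integer is, but all the primes together do.

Martins (2025) developed linear classification over one field $\mathbb Q_p$ and showed that it handles congruences but not count thresholds. His §6.4 proposes an *adelic* classifier, modeled on the product formula, in which many primes and the real place vote. Salazar et al. (2026) address his questions on optimization and multi-class prediction. Guigon et al. (2026) prove universal approximation for networks over $\mathbb R$ and finitely many fields $\mathbb Q_p$. Bae and Lee (2026) use adelic input features with primes chosen by hand. We know of no earlier bounds on the number of primes that the adelic classifier needs on integer grids.

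This paper gives constructions (§3) and lower bounds (§4). For features between 1 and $N$, they yield the following counts. All but the first are exponential in the bit length of a feature.

| Task | Primes needed |
|---|---|
| An interval or a half-space | $0$ |
| Three intervals labeled $+-+$, or XOR in the plane | $\Theta(N/\log N)$ |
| Four intervals labeled $+-+-$ | $\Omega(N/(\log N)^{3/4})$ and $O(N)$ |
| A negative disk inside a positive ring | $\Theta(N)$ |

The difficulty is that each prime has its own weights, and primes above $\sqrt N$ do not act independently on $N$ consecutive integers. They can cooperate, as the product formula shows. Our main technical result (Proposition 3) says that sufficiently close cooperation must come from the product formula. Its closest predecessor is the work of Erdős, Lacampagne and Selfridge (1988) on $k$ consecutive integers whose $k$-smooth parts are all at most $k$. We allow a growing slack in that bound, and we allow primes to be missing.

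**Notation.** We write $[n]=\{1,\dots,n\}$, $v_p$ for the $p$-adic valuation, $\mathrm e(\xi)=e^{2\pi i\xi}$, and $\|\xi\|$ for the distance from $\xi\in\mathbb R$ to $\mathbb Z$. A positive integer is **$S$-smooth** if all its prime factors lie in $S$, and $(n)_S$ is the largest $S$-smooth divisor of $n$. The **mass** of a set of primes is the sum of $(\log p)/p$ over the set.

## 2 Background

### 2.1 Adelic classifiers

An adelic classifier with a finite set of primes $S$ accepts $x$ iff
$$\prod_{p\in S\cup\{\infty\}}|w_{(p)}^\top x+b_{(p)}|_p\le1,\qquad w_{(p)}\in\mathbb Q_p^d,\quad b_{(p)}\in\mathbb Q_p,$$
where $\mathbb Q_\infty=\mathbb R$.

On $\mathbb Z^d$, the factor at a prime $p$ is either constant or a constant times $p^{-v_p(\ell_p(x))}$. Here $\ell_p(x)=w_p^\top x+b_p$ has coefficients in $\mathbb Z_p$, and some coordinate of $w_p$ is a unit. We drop the primes with constant factors and move all constants into the real affine function $\ell_\infty$. The classifier then accepts iff
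$$|\ell_\infty(x)|\le F(x):=\prod_{p\in S}p^{v_p(\ell_p(x))}.\tag{1}$$
The value $F(x)$ is a positive integer or $\infty$, which we regard as divisible by every integer. Varying a coordinate with unit weight gives, for uniform $x\in[N]^d$,
$$\Pr[\,p^j\mid F(x)\,]\le p^{-j}+1/N.\tag{2}$$

### 2.2 Tasks, slabs and wedges

A **task** is a pair of disjoint nonempty compact sets $A_+,A_-\subset(0,1)^d$, each the closure of its interior. A classifier solves it at resolution $N$ if it accepts the integer points of $NA_+$ and rejects those of $NA_-$. Let $s(N)$ be the least number of primes in such a classifier. Asymptotic statements about $s(N)$ are for a fixed task and $N\to\infty$.

A polynomial $g$ separates the task **strictly** if $g<0$ on $A_+$ and $g>0$ on $A_-$. It separates the task **weakly** if $g\ne0$ and the corresponding non-strict inequalities hold. Two families matter:

- A **slab polynomial** has the form $a(w^\top u)^2+b(w^\top u)+c$, with $a\ge0$ and $w$ a unit vector.
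- A **wedge polynomial** is a product of two real affine functions. Equivalently, it is $\lambda_1^2-\lambda_2^2$ with $\lambda_1,\lambda_2$ affine.

A **crossing** is a triple of collinear points interior to $A_+$, $A_-$ and $A_+$, in that order. If a task has a crossing, no slab polynomial separates it weakly: by convexity, such a polynomial would vanish near the middle point.

### 2.3 Classical tools

We use the estimates of Chebyshev and Mertens (Montgomery and Vaughan, 2007, Chapter 2). There are $O(X/\log X)$ primes up to $X$, and their mass is $\log X+O(1)$. Also $\sum_{p^j\le X}\log p=O(X)$ and $\sum_{p\le X}1/p=\log\log X+\text{const}+o(1)$.

The **Erdős–Turán inequality** (Erdős and Turán, 1948) bounds the discrepancy modulo 1 of $\xi_1,\dots,\xi_n$, for any integer $h_0\ge1$, by
$$O\Big(\frac1{h_0}+\sum_{h=1}^{h_0}\frac1h\Big|\frac1n\sum_{i=1}^n\mathrm e(h\xi_i)\Big|\Big).$$

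The **transference theorem** (see Banaszczyk, 1993) says that if a translate of a lattice in $\mathbb R^2$ misses a disk of radius $r$, then the dual lattice has a nonzero vector of length $O(1/r)$.

## 3 Adelic Constructions

**Proposition 1 (upper bounds).**

1. *If a slab polynomial separates a task strictly, then $s(N)=0$.*
2. *If a wedge polynomial separates it strictly, then $s(N)=O(N/\log N)$.*
3. *Every task has $s(N)=O(N)$.*

The proof is in Appendix A.1. In the second construction all primes share one integer affine function $L$, so that $F=|L|$. In the third, each prime stores a number on one hyperplane of the grid.

## 4 Adelic Lower Bounds

### 4.1 Unidimensional case

For $d=1$, the function $F$ has the form
$$f(n)=\prod_{p\in S}p^{v_p(n-a_p)},\qquad a_p\in\mathbb Z_p.$$
We call $f$ a **profile** with **roots** $a_p$. For every $S$-smooth $m$, the integers $n$ with $m\mid f(n)$ form one residue class modulo $m$.

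The next result, proved in Appendix A.2, shows that a profile can be larger on one interval than on another only by using nearly all the primes, as measured by mass.

**Proposition 2 (comparing two intervals).** *Let $H$ be sufficiently large, and let $I,J$ each consist of $H$ consecutive integers. Let $f$ be a profile with $|S|\le s$. Suppose that $f<T$ on $I$, and that $f\ge T$ at all but at most $k$ points of $J$. Put $\eta=(s+k)(\log H)/H$. Then:*

1. *We have $\eta>1/100$.*
2. *If $s+k\le H/2$, then $T\le e^{O(\eta)}H$, and the primes up to $H$ outside $S$ have mass $O(\eta)$.*

*The implied constants are absolute.*

**Remark 1 (count thresholding).** Consider majority on $\{0,1\}^d$, with no real factor and with each prime giving equal weights to all coordinates. Proposition 2 shows that $\Omega(d/\log d)$ primes are necessary. The product formula applied to $(1+\sum_i x_i)/(1+\lceil d/2\rceil)$ attains this order.

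The roots of a profile lie in different fields and need not be related. Under the conclusions of Proposition 2, however, most of them reduce to a single rational number.

**Proposition 3 (a converse to the product formula).** *For each $\delta\in(0,1/2)$ there are $c,C>0$ such that the following holds for sufficiently large $H$ and $1\le\eta\le c(\log H)^{1/4}$. Let $f$ be a profile with $f\le e^\eta H$ on $[H]$, and suppose that the primes up to $H$ outside $S$ have mass at most $\eta$. Then there are integers $q,r$ with $1\le q\le e^{C\eta^2}$ and $|r|\le e^{C\eta^2}H$ such that*
$$qa_p\equiv r\pmod p\qquad\text{for all }p\in S\text{ with }e^{C\eta^2}<p\le H^{1-\delta}.$$

The proof is in Appendix A.3.

### 4.2 Multidimensional case

Applying these results along $2d+1$ parallel lines gives converses to the first two constructions, in every dimension. The proof is in Appendix A.4.

**Proposition 4 (two gaps).**

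1. *If no slab polynomial separates a task weakly, then $s(N)=\Omega(N/\log N)$.*
2. *If no wedge polynomial separates it weakly, then $s(N)=\Omega(N/(\log N)^{3/4})$.*

**Example 1 (XOR).** Let $B_0=[0.1,0.4]$ and $B_1=[0.6,0.9]$, and label $B_i\times B_j$ positive iff $i=j$. The wedge polynomial $-(u_1-\frac12)(u_2-\frac12)$ separates this task strictly. The points $(0.12,0.38)$, $(0.37,0.63)$, $(0.62,0.88)$ form a crossing. Hence $s(N)=\Theta(N/\log N)$.

**Example 2 (intervals).** Three intervals labeled $+-+$ have a crossing and are strictly separated by a quadratic with two real roots, so $s(N)=\Theta(N/\log N)$. No quadratic weakly separates four alternating intervals. Adding one interval therefore multiplies the cost by $\Omega((\log N)^{1/4})$.

Finally, the general upper bound cannot be improved. The next result is proved in Appendix A.5.

**Proposition 5 (tasks of maximal cost).** *If a task in the plane has a crossing in every direction, then $s(N)=\Theta(N)$.*

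**Example 3 (rings).** A negative disk inside a positive ring needs $\Theta(N)$ primes. By restriction to a coordinate plane, so does a negative ball inside a positive shell in any fixed dimension $d\ge2$. If an outer negative ring is added, the bound also holds for classifiers that may negate their output.

## 5 Open Problems

### 5.1 Are there exactly three regimes?

We do not know whether the exponent $3/4$ in Proposition 4 can be replaced by $0$, even for four alternating intervals. We also leave unclassified the boundary tasks that slabs or wedges separate weakly but not strictly.

### 5.2 Approximate classification

Our bounds on $s(N)$ concern exact classification. Proposition 2 tolerates false negatives, but its proof uses every point of the negative interval. How many primes are needed when a small fraction of false positives is allowed?

## 6 Conclusions

Adding primes eventually lets an adelic classifier solve every task, but the gains come late. On geometric tasks, the first $\Theta(N/\log N)$ primes are worth one real affine function, and a disk inside a ring already costs as many primes, up to a constant factor, as any other shape. Neither the choice of primes nor the precision of the weights changes this.

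## A Proofs

### A.1 Proof of Proposition 1

For 1, convexity implies that the closed interval spanned by $w^\top A_+$ misses $w^\top A_-$. Membership in this interval is a condition $|\ell_\infty|\le1$.

For 2, let $\lambda_1^2-\lambda_2^2$ separate strictly. After perturbing $\lambda_2$ and rescaling both functions, we may assume that $\lambda_2$ has integer coefficients. On the grid, $L(x)=2N\lambda_2(x/N)+1$ is an odd integer of size $O(N)$. Use $L$ at every prime up to $\max|L|$, and use $2N\lambda_1(x/N)$ at the real place. By the product formula, the classifier accepts iff
$$|\lambda_1(x/N)|\le|\lambda_2(x/N)+1/(2N)|.$$
This solves the task for large $N$.

For 3, take a polynomial $g$ with $g>1$ on $A_+$ and $g<-1$ on $A_-$. Powers of integer linear forms span all polynomials, so $g(u)=\sum_{i=1}^R g_i(\alpha_i^\top u)$ for some nonzero $\alpha_i\in\mathbb Z^d$. Choose $K$ such that each $g_i(\alpha_i^\top u)+K\ge0$ on $[0,1]^d$.

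There are $O(N)$ pairs $(i,t)$ where $t$ is a value of $\alpha_i^\top x$ on the grid. Give each pair its own prime $p>\max_x|\alpha_i^\top x-t|$. For a parameter $B>0$, set
$$\ell_p(x)=\alpha_i^\top x-t+p^j,\qquad j=1+\left\lfloor\frac{B\,(g_i(t/N)+K)}{\log p}\right\rfloor.$$
Its valuation is $j$ when $\alpha_i^\top x=t$, and zero elsewhere on the grid. Thus $\log F(x)$ differs from $B(g(x/N)+RK)$ by an amount bounded independently of $B$. For large $B$, the constant $\ell_\infty=e^{BRK}$ solves the task. ∎

### A.2 Proof of Proposition 2

We combine Chebyshev's factorial argument with the deletion argument used by Erdős and Selfridge (1975). Put $\sigma=s+k$. We may assume $\sigma\le H/2$, since otherwise part 1 is immediate. Note that $T>1$.

Among any $h$ consecutive integers, at least $\lfloor h/p^j\rfloor$ satisfy $p^j\mid f(n)$, for each $p\in S$. Hence the product of $f$ over them is at least $(h!)_S$. If $\Lambda(X)$ is the mass of $S\cap[1,X]$, then $\log(h!)_S=h\Lambda(h)+O(h)$.

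For each $p\in S$, delete from $J$ a point $n_p$ maximizing $v_p(n-a_p)$. Every other point of $J$ has $v_p(n-a_p)\le v_p(n-n_p)$, and $\prod_{n\in J\setminus\{n_p\}}|n-n_p|$ divides $H!$. So the product of $f$ over the remaining points is at most $(H!)_S$. At least $H-\sigma$ of these points have $f\ge T$, which gives
$$T^{H-\sigma}\le(H!)_S\le H^H.$$
It follows that $\log T\le2\log H$, and then that
$$H\log T\le\log(H!)_S+2\eta H.\tag{3}$$
In particular, $T\le e^{2\eta}H$.

Since $(H!)_S>1$, the set $S$ contains a prime at most $H$. This prime has a power $m_1\in(\sqrt H,H]$. Some $n\in I$ has $m_1\mid f(n)$, so $T>\sqrt H$.

**Part 1.** Suppose $\eta\le1/100$. By (3), the positive numbers $\log(T/f(n))$, for $n\in I$, sum to at most $H/50$. So at least $H/2$ points of $I$ have $f(n)\in[0.96T,T)$. Each integer value $m$ is taken at most $H/m+1$ times on $I$. Using $\sqrt H<T\le2H$, we get
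$$\frac H2\le(0.04T+1)\Big(\frac H{0.96T}+1\Big)\le0.13H+O(\sqrt H),$$
a contradiction.

**Part 2.** Let $m\le H$ be $S$-smooth and put $h=\lfloor H/m\rfloor$. Then $I$ contains points $n_0+mi$, $i\in[h]$, at which $m\mid f$. The function $i\mapsto f(n_0+mi)/m$ is a profile with the same primes and with roots $(a_p-n_0)/m$. Hence $T^h\ge m^h(h!)_S$. Together with (3), this gives
$$\log m+\Lambda(H/m)-O(1)\le\log T\le\Lambda(H)+O(\eta).$$
The primes in $(H/m,H]$ have mass $\log m+O(1)$. Therefore those outside $S$ have mass $O(\eta)$.

Taking $m=m_1$ bounds the missing mass in $(\sqrt H,H]$. Let $K$ be a large absolute constant. If $K\eta\ge\frac12\log H$, the claim is trivial. Otherwise $(e^{-K\eta}H,H]$ lies in $(\sqrt H,H]$ and has more mass than is missing there, so it contains a prime $m_2\in S$. Taking $m=m_2$ bounds the missing mass in $(e^{K\eta},H]$ by $O(\eta)$. All smaller primes together have mass $O(\eta)$. ∎

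### A.3 Proof of Proposition 3

We first use a bilinear estimate in the manner of Vinogradov to build a small integer whose divisors detect good rational approximations. Throughout, $C_0$ is a sufficiently large absolute constant.

**Lemma 1.** *Let $H$ be sufficiently large, and let the primes up to $H$ outside $S$ have mass at most $\eta$, where $\eta\ge1$. Let $\gamma=e^{-\lambda}$ with $C_0\eta\le\lambda\le(\log H)^{1/4}$. There are an $S$-smooth integer $W\le e^{O(\lambda^4)}$ and numbers $D,P\le e^{O(\lambda^2)}$, with $D\ge1$ and $P\ge\gamma^{-4}$, such that every $\xi\in\mathbb R$ satisfies one of the following:*

*(a) some divisor $j\in[D,6D]$ of $W$ has $j\xi\in(0,\gamma]$ modulo 1;*

*(b) some integer $1\le q\le P^{1/4}$ has $\|q\xi\|\le2P^{-1/2}$.*

*Proof.* If $e^{C_0\eta}\le X\le\sqrt H$, then $S\cap(X,X^2]$ has mass at least $\frac12\log X$. This range is covered by at most $2\log X$ dyadic intervals, one of which carries mass at least $1/4$. So some $X'\in[X,X^2]$ satisfies
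$$|S\cap(X',2X']|\ge\frac{X'}{4\log X'}.\tag{4}$$

Let $k=\lceil10\log_2(1/\gamma)\rceil$. Applying (4) with $X=1/\gamma$ gives a dyadic interval containing at least $3k$ primes of $S$. Cut it into $k$ equal parts and pair primes within each part. This gives $k$ disjoint pairs, each with ratio at most $1+1/k$. Let $\mathcal U$ consist of the $2^k$ products of one prime from each pair, and let $U=\min\mathcal U$. Then
$$\mathcal U\subset[U,3U],\qquad\gamma^{-10}\le2^k\le U\le e^{O(\lambda^2)}.$$
Apply (4) again with $X=U^{10}$. Call the resulting number $P$, and put $\mathcal P=S\cap(P,2P]$ and $D=UP$.

Call $\xi$ *minor* if $\|q\xi\|>P^{-1/2}$ for all $1\le q\le P^{1/4}$. Let $\xi$ be minor and $1\le h\le h_0=\lceil\gamma^{-2}\rceil$. Distinct $u,u'\in\mathcal U$ satisfy $h|u-u'|\le2U^2\le P^{1/4}$. Expanding the square and summing geometric series gives
$$\sum_{P<n\le2P}\Big|\sum_{u\in\mathcal U}\mathrm e(h\xi un)\Big|^2\le2^k(P+1)+4^kP^{1/2}\le3\cdot2^kP.$$
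By Cauchy–Schwarz, the average of $|2^{-k}\sum_u\mathrm e(h\xi up)|$ over $p\in\mathcal P$ is $O(\gamma^5\lambda)$. By Erdős–Turán, the average discrepancy of $(\xi up)_{u\in\mathcal U}$ is $O(\gamma^2)$. Hence at least half of the primes $p\in\mathcal P$ *serve* $\xi$, meaning that $\xi up\in(\gamma/3,2\gamma/3]$ modulo 1 for some $u\in\mathcal U$.

Now consider $\lceil P^2\rceil$ equally spaced points modulo 1. Choosing greedily, we find $O(\log P)$ primes of $\mathcal P$ that together serve all the minor ones. Let $W$ be the product of these primes and the $2k$ paired primes. Then $\log W=O(\lambda^4)$.

Given any $\xi$, choose one of the equally spaced points $\xi'$ within $P^{-2}$ of it modulo 1. If $\xi'$ is minor, the corresponding $j=up$ gives (a), because $jP^{-2}\le6U/P<\gamma/3$. Otherwise (b) holds. ∎

We now prove the proposition by finding many local rational approximations and showing that they agree. This gluing is similar in spirit to that of Matomäki, Radziwiłł and Tao (2020).

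**Parameters.** Let $t=\lceil4/\delta\rceil$ and $Y=e^{C_0t\eta}$. For $i\in[t]$, the primes in $(e^{C_0(i-1)\eta},e^{C_0i\eta}]$ have mass greater than $\eta$. So $S$ contains distinct primes $p_1,\dots,p_t\le Y$.

Apply Lemma 1 with $\gamma=1/(6Y^2e^\eta)$, so that $\lambda=O_\delta(\eta)$. If $c$ is small enough, the lemma applies and $W,P\le H^{\delta/4}$. Put $M=6De^\eta H$, so that $H<M<H^2$. Call an integer *admissible* if it is an $S$-smooth multiple of $W$ in $(M,Y^2M]$.

**A rational number for each admissible $m$.** Choose an integer $a(m)$ congruent to $a_p$ modulo $p^{v_p(m)}$ for all $p\mid m$. Let $\xi=a(m)/m$.

Suppose that (a) holds for some $j$. Then $a(m)$ is congruent modulo $m/j$ to an integer $n$ with $0<n\le\gamma m/j\le H$. This gives $f(n)\ge m/j>e^\eta H$, contrary to the hypothesis.

So (b) holds, and there are integers $q,r$ with
$$q\,a(m)\equiv r\pmod m,\qquad1\le q\le P^{1/4},\qquad|r|\le2Y^2MP^{-1/2}.\tag{5}$$
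Any two such pairs, belonging to admissible $m$ and $m'$, satisfy
$$|q'r-qr'|\le4Y^2MP^{-1/4}<M.\tag{6}$$
If $m\mid m'$, then $m$ divides $q'r-qr'$, which must therefore be zero. Thus $\rho(m)=r/q$ is well defined, and $\rho(m)=\rho(m')$ whenever $m\mid m'$.

**The rational numbers agree.** Fix an $S$-smooth $k\le H^{1-\delta}$. For each $i\in[t]$ there is an admissible number $m_i=kWp_i^{j_i}$, and it has $p_i^{j_i}\ge H^{3\delta/4}$.

For $i\ne1$, start from $m_i$ and repeat the following step until the factor $p_i^{j_i}$ is used up. If the current number exceeds $YM$, divide it by $p_i$. Otherwise, multiply it by $p_1$. Every number visited is admissible, and the last one divides or is a multiple of $m_1$. Hence all the $\rho(m_i)$ have a common value $\rho_k$. By (5),
$$|a_{p_i}-\rho_k|_{p_i}\le P^{1/4}H^{-3\delta/4}\le H^{-\delta/2}\qquad(i\in[t]).$$

Write $\rho_1=r/q$ and $\rho_k=r'/q'$ using pairs from (5). The integer $q'r-qr'$ has $p_i$-adic absolute value at most $H^{-\delta/2}$ for every $i$. If it were nonzero, its size would be at least $H^{t\delta/2}\ge H^2$, contradicting (6). So $\rho_k=\rho_1$ for all $k$.

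Finally, take $k=p\in S$ with $P^{1/4}<p\le H^{1-\delta}$. Then $q'a_p\equiv r'\pmod p$ and $p\nmid q'$, so $qa_p\equiv r\pmod p$. The size bounds follow from (5), since $D,P,Y\le e^{O_\delta(\eta^2)}$. ∎

### A.4 Proof of Proposition 4

**Lemma 2 (test cubes).** *Let $\mathcal C$ be the family of slab polynomials or the family of wedge polynomials. Suppose that no member separates the task weakly. Then there are finitely many closed cubes in $A_+$ and in $A_-$, with rational centers and a common side length, such that every nonzero $g\in\mathcal C$ is positive throughout one of the cubes in $A_+$ or negative throughout one of those in $A_-$.*

*Proof.* The members of $\mathcal C$ with coefficient norm 1 form a compact set. Each has the strictly wrong sign at some point of $A_+$ or $A_-$, hence on a small cube inside that set. Nearby polynomials have the wrong sign on the same cube. Take a finite subcover, shrink the cubes to a common side, and rescale $g$. ∎

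**Lemma 3 (reduction to lines).** *Suppose that no slab polynomial separates the task weakly. There is $c_0>0$ such that the following holds for large $N$, with $H=\lfloor c_0N\rfloor$, for every classifier solving the task.*

1. *There are a number $T$ and cubes $Q_\pm\subset A_\pm$ of side at least $2c_0$ such that $F<T$ on the integer points of $NQ_-$ and $F\ge T$ on those of $NQ_+$.*
2. *There are $z_0,\tau\in\mathbb Z^d$ with the following property. Let $\mathcal Z=\{z_0\}\cup\{z_0+e_i,\,z_0+He_i:i\in[d]\}$, where the $e_i$ are the coordinate vectors. For each $z\in\mathcal Z$, the function $n\mapsto F(z+n\tau)$ is a constant multiple of a profile satisfying the hypotheses of Proposition 2 with $I=[H]$ and $k=0$. Its prime set $S_z$ consists of the $p\in S$ for which $-\ell_p(z)/(w_p^\top\tau)$ is defined and lies in $\mathbb Z_p$, and these numbers are its roots.*

*Proof.* Take the test cubes for slabs, and let $\theta(u)=|\ell_\infty(Nu)|$. Choose a negative test cube $Q_-$ minimizing $T=\max_{Q_-}\theta$.

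We claim that $\theta\ge T$ throughout some positive test cube $Q_+$. This is clear if $\theta$ is constant. Otherwise $T>0$, and for $0\le T'<T$ the slab polynomial $\theta^2-T'^2$ is positive somewhere in every negative test cube. By Lemma 2 it is positive throughout a positive test cube. Letting $T'\to T$ proves the claim, and part 1 follows from (1).

Let $u_\pm$ be the centers of $Q_\pm$. Choose a positive integer $K$, depending only on the test cubes, such that $\tau=K(u_+-u_-)$ is integral. Let $z_0$ be an integer point nearest to $Nu_-$. If $c_0$ is small, then for every $z\in\mathcal Z$ the point $z+n\tau$ lies in $NQ_-$ for $n\in[H]$, and in $NQ_+$ for $n\in\lfloor N/K\rfloor+[H]$.

For $p\in S\setminus S_z$, the valuation of $\ell_p(z+n\tau)$ is constant in $n$. It is finite because $F<T$ on $NQ_-$. For $p\in S_z$ with root $a_p$, the valuation is $v_p(w_p^\top\tau)+v_p(n-a_p)$. This proves part 2. ∎

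Lemma 3 and Proposition 2 give $|S|>H/(100\log H)$, which is part 1 of Proposition 4.

For part 2, suppose that no wedge polynomial separates the task weakly. A weakly separating slab polynomial would take both signs and hence factor over $\mathbb R$. So none exists, and Lemma 3 applies. Choose $\delta>0$ small in terms of the task, and then $\varepsilon>0$ small in terms of $\delta$ and the task. Suppose that a classifier with $|S|\le\varepsilon N/(\log N)^{3/4}$ solves the task, where $N$ is large. Put $y=\exp(\sqrt{\log N})$.

**Step 1: most primes share one affine function.** By Proposition 2, each of the $2d+1$ profiles satisfies the hypotheses of Proposition 3 with a common $\eta=O(\varepsilon(\log N)^{1/4})$. Call $p$ *good* if $y<p\le H^{1-\delta}$ and $p\in S_z$ for all $z\in\mathcal Z$. The other primes in $(y,H^{1-\delta}]$ have mass $O(\eta)$.

Let $p$ be good. Subtracting the roots at $z_0$ and $z_0+e_i$ shows that $w_p/(w_p^\top\tau)\in\mathbb Z_p^d$. Since $w_p$ has a unit coordinate, $w_p^\top\tau$ is a unit. We may divide $\ell_p$ by it without changing $F$.

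Apply Proposition 3 on each line and take a common denominator. For small $\varepsilon$, we obtain integers $1\le q\le\sqrt y$ and $r_z$ with $|r_z|\le\sqrt y\,H$, such that
$$q\,\ell_p(z)\equiv r_z\pmod p\qquad\text{for all }z\in\mathcal Z\text{ and all good }p.$$
Let $L$ be the integer affine function with $L(z)=r_z$ at $z_0$ and at each $z_0+e_i$. Then $L\equiv q\ell_p\pmod p$ on $\mathbb Z^d$ for every good $p$. In particular, $L$ has a nonzero slope, which we call $\sigma$.

The integer $L(z_0+He_i)-r_{z_0+He_i}$ has size less than $N^3$ and is divisible by every good prime. The good primes exceed $y$ and have mass at least 1, so their product is at least $e^y>N^3$. Hence this integer is zero. It follows that all slopes of $L$ have size at most $2\sqrt y$, and $|L|\le yN$ on the grid.

Varying the coordinate with slope $\sigma$ shows that (2) also holds with $L/\gcd(L,\sigma)$ in place of $F$. For $p>y$, it therefore holds for $L$ itself.

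**Step 2: $F$ and $L$ usually have the same large prime factors.** If $F(x)<\infty$ and $L(x)\ne0$, define the *type* of $x$ to be the pair $(m_1,m_2)$ of the parts of $F(x)$ and $|L(x)|$ composed of primes at most $y$. A type is *small* if $m_1,m_2\le N^{1/10}$. Call $x$ *ordinary* if it has a small type and $v_p(F(x))=v_p(L(x))$ for all $p>y$. At an ordinary point,
$$F(x)=\frac{m_1}{m_2}|L(x)|.\tag{7}$$

All but a proportion $O(\delta)$ of the grid is ordinary, by the following estimates.

- A good prime divides $F(x)$ iff it divides $L(x)$. By (2), the square of some good prime divides one of them with probability $o(1)$.
- Some other prime in $(y,H^{1-\delta}]$ divides one of them with probability $O(\eta/\log y)=o(1)$.
- A prime above $H^{1-\delta}$ divides $F(x)$ with probability at most $\sum_{H^{1-\delta}<p\le N}1/p+2|S|/N=O(\delta)$.
- We have $L(x)=0$ with probability at most $1/N$. Each prime in $(y,H^{1-\delta}]$ divides a nonzero $L(x)$ with probability at least $1/p-2/N$. These primes thus contribute at least $(1-\delta-o(1))N^d\log N$ to $\sum_{L(x)\ne0}\log|L(x)|$. The whole sum is at most $(1+o(1))N^d\log N$. So a prime above $H^{1-\delta}$ divides $L(x)$ with probability $O(\delta)$.
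- With probability $1-O(y/N)$, no power $p^j>N$ with $p\le y$ divides $F$ or $L/\gcd(L,\sigma)$. By (2), the sum of $\log(m_1m_2)$ over these points is $O(N^d\log y)$. By Markov's inequality, the type is small with probability $1-o(1)$.

**Step 3: each small type is evenly spread.** We use Brun's pure sieve. Fix a small type and let $m=(6\sigma m_1m_2)^2\le\sqrt N$. The conditions that the type imposes at primes dividing $m$ depend only on $x$ modulo $m$. At each other prime $p\le y$, the condition is that $x$ modulo $p$ avoid a set of density $\omega_p\le2/p$, where $p\ge5$.

Fix a class modulo $m$ and a cube of side $\Omega(N)$. Apply the Bonferroni inequalities at depths $R-1$ and $R$, where $R=\lfloor(\log N)^{1/3}\rfloor$. Every modulus that occurs is at most $my^R\le N^{2/3}$. So the proportion of the class inside the cube that survives is
$$\prod_p(1-\omega_p)+O\Big(N^{-1/3}\prod_p(1+\omega_p)+\frac{(\sum_p\omega_p)^R}{R!}\Big).$$
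The main term is $\Omega((\log y)^{-2})$, and the error is of smaller order because $\sum_p\omega_p=O(\log\log N)$. Summing over the permitted classes modulo $m$, the density of the type in the cube is $1+o(1)$ times its density in the whole grid, uniformly over small types.

**Step 4: contradiction.** By Step 2 and averaging, some small type $(m_1,m_2)$ occurs and has only a proportion $O(\delta)$ of points that are not ordinary. Take the test cubes for wedges, with common side $\kappa$. By Step 3, each dilated test cube contains at least a proportion $\kappa^d/2$ of the points of this type. For small $\delta$, each therefore contains an ordinary one.

By (1) and (7), the wedge polynomial
$$\ell_\infty(Nu)^2-(m_1/m_2)^2L(Nu)^2$$
is nonpositive somewhere in every positive test cube and positive somewhere in every negative one. This contradicts Lemma 2. ∎

### A.5 Proof of Proposition 5

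The upper bound is in Proposition 1. For the lower bound, choose $\delta<1/12$ small in terms of the task, and then $\varepsilon\le\delta$ sufficiently small. Suppose that a classifier with $|S|\le\varepsilon N$ solves the task for large $N$. The task has a crossing, so Lemma 3 applies.

**Step 1: a small prime and a small threshold.** By Proposition 2 on one of the lines, the primes up to $H$ outside $S$ have mass $O(\varepsilon\log N)$. Hence $S$ contains a prime $p_0\le N^\delta$.

Take an $H\times H$ square of integer points in $NQ_+$. By (2), at most $2\varepsilon N^2$ points have a prime power greater than $N$ dividing $F$. Summing $\log F$ over the rest of the square gives
$$(H^2-2\varepsilon N^2)\log T\le\sum_{p^j\le N}H\Big(\frac H{p^j}+1\Big)\log p=H^2(\log N+O(1)).$$
So $T\le N^{1+\delta}$.

**Step 2: the primes share one direction.** For each $S$-smooth $k\le N^{1-6\delta}$, choose $m=kp_0^j\in[N^{1+\delta},N^{1+2\delta})$. Then $p_0^j\ge N^{7\delta}$. Choose $w\in\mathbb Z^2$ congruent to $w_p$ modulo $p^{v_p(m)}$ for every $p\mid m$.

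The points with $m\mid F(x)$ form a translate of the lattice $\{x\in\mathbb Z^2:w^\top x\equiv0\pmod m\}$, whose dual is $\mathbb Z^2+\mathbb Zw/m$. This translate misses $NQ_-$, because $m\ge T$. By transference, there is a nonzero $\alpha_k\in\mathbb Z^2$, congruent modulo $m$ to a multiple of $w$, of length $O(m/N)$. For large $N$, this length is at most $N^{3\delta}$.

Any two of these vectors are multiples of $w_{p_0}$ modulo a power of $p_0$ that is at least $N^{7\delta}$. Their determinant is divisible by this power and has size at most $N^{6\delta}$, so it vanishes. Let $\beta$ be a primitive integer vector orthogonal to all the $\alpha_k$. Its length is at most $N^{3\delta}$.

Each $\alpha_k$ equals $n_k$ times the quarter turn of $\beta$, where $1\le|n_k|\le N^{3\delta}$. The congruence $\det(\alpha_k,w)\equiv0$ then becomes
$$n_k\,w^\top\beta\equiv0\pmod m.\tag{8}$$

Call a prime $p\in S$ with $p\le N^{1-6\delta}$ *transverse* if $w_p^\top\beta$ is a unit. If $k\le N^{1-6\delta}$ is a product of distinct transverse primes, then (8) gives $k\mid n_k$, so $k\le N^{3\delta}$. Since $N^{6\delta}\le N^{1-6\delta}$, we can add the transverse primes one at a time. By induction, their full product $G$ is at most $N^{3\delta}$.

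**Step 3: an approximate period.** Put $R=\lceil\delta^{-2}\rceil$ and $h=R!\,G\beta$, a vector of length $o(N)$. Call a prime power *allowed* if it is at most $R$, or if it is a prime at most $N^{1-6\delta}$. For $p\in S$, every allowed power of $p$ divides $w_p^\top h$.

Call $x$ *plain* if every prime power dividing $F(x)$ is allowed. For plain $x$,
$$F(x)\mid F(x+nh)\qquad\text{for all }n\in\mathbb Z.\tag{9}$$
Apply (2) to the least power of each $p\in S$ that is not allowed. The proportion of the grid that is not plain is at most
$$\sum_{j\ge2,\ p^j>R}p^{-j}+\sum_{N^{1-6\delta}<p\le N}\frac1p+2\varepsilon=O(\delta).$$

**Step 4: contradiction.** By compactness of the set of directions, there is $\rho>0$, depending only on the task, such that every direction has a crossing whose three points are centers of disks of radius $\rho$ inside their respective sets. Take such a crossing in the direction of $h$, with middle point $u$.

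Since $h$ has length $o(N)$, there are positive integers $n_1,n_2$ such that, for every integer point $x$ within $\rho N/2$ of $Nu$, both $x'=x-n_1h$ and $x''=x+n_2h$ lie in $NA_+$. There are $\Omega(\rho^2N^2)$ such points $x$. For small $\delta$, one of them has both $x'$ and $x''$ plain. Then (9), (1) and convexity give
$$F(x)\ge\max\{F(x'),F(x'')\}\ge\max\{|\ell_\infty(x')|,|\ell_\infty(x'')|\}\ge|\ell_\infty(x)|.$$
So the classifier accepts $x\in NA_-$, a contradiction. ∎
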